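# Joint beliefs under multi-step communication delays

Claude

*Autonomous unpublished manuscript*

This report studies Dec-POMDPs in which observations are shared with a delay of several steps. The joint belief is a sufficient statistic for a delay of one step, but not for two. We show that it remains sufficient to first order in the latency $\delta$, the delay measured in physical time. The setting is a discounted finite-state controlled Markov chain with positive transition rates, watched by Gaussian sensors that do not depend on the actions and together identify the state. For every pattern of delays, however many steps it spans, a stationary policy that keeps only the delayed joint belief and the recent readings is within $O(\delta^{3/2-\eta})$ of optimal, for every $\eta>0$. Under a non-degeneracy condition we also determine the cost of delay up to $o(\delta)$: it is an explicit piecewise linear and convex function of the delays. A two-agent example shows that the exponent $3/2$ cannot be improved for such policies.

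**Keywords:** Dec-POMDPs, delayed communication, separation, Bayesian games.

## 1 Introduction

A decentralized partially observable Markov decision process (Dec-POMDP) [2] describes a team whose members each see only part of what happens. If the agents exchange their observations and messages take $k$ steps to arrive, then everything at least $k$ steps old is common knowledge. One would like to replace this shared past by the *joint belief*, the distribution over states that it induces. Witsenhausen [14] conjectured in 1971 that nothing is lost by doing so.

For $k=1$ the conjecture is true [13]. Oliehoek, Vlassis and Spaan [11] showed that the value function for this case, $Q_{\rm BG}$, is piecewise linear and convex (PWLC) over joint beliefs at each finite horizon. They also showed that its backup, which solves one Bayesian game (BG) per belief, is a contraction. For $k=2$, Varaiya and Walrand [13] gave a counterexample. Exact methods for longer delays [9, 10] therefore keep track of earlier decision rules or of a distribution over unshared histories, and these grow exponentially with $k$. More recent work gives dynamic programs for person-by-person optimality [3], or truncates the shared history under further structural assumptions [7]. To our knowledge, no earlier result shows that the joint belief alone recovers the optimal cost of a multi-step delay to leading order in a controlled system.

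The number of steps is a modeling choice: the same link gives $k=2$ when the agents act twice as often. The physical quantity is the latency $\delta=k\varepsilon$, where $\varepsilon$ is the length of a step. This report asks what remains of [11] when $\delta$ is small and $k$ is arbitrary. For chains with positive transition rates and identifying, action-independent Gaussian sensors, we prove three results.

- There is a BG backup over joint beliefs whose greedy policy is within $O(\delta^{3/2-\eta})$ of the best policy that uses entire histories. The bound is uniform in $k$, and every link may have its own delay (Theorem 4.1).
- If the centralized policy switches actions in a non-degenerate way, the cost of delaying sensor $j$ to agent $i$ by $d_{ij}$ steps is $\sum_{I,j}W_{Ij}\max_{i\in I}d_{ij}+o(\delta)$. Here $I$ ranges over groups of agents, and the weights, of order at most $\varepsilon$, are read off from the centralized policy (Theorem 5.1).
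- There is a model with $k=2$ in which every stationary policy of Witsenhausen's form loses $\Omega(\delta^{3/2})$ (Theorem 6.1).

Several ingredients have precedents. BGs with a centralized payoff function were proposed in [5]. That the cost of acting late is governed by time spent near a decision boundary is known for optimal stopping [4], and closed-form costs of stale information are known for quadratic teams [8]. That agents can agree reliably only on what they observe in common goes back to [6, 15]. The analytic lemmas are discrete-time versions of Schauder estimates and of Khasminskii-type occupation bounds [1].

Section 2 defines the model, and Section 3 collects facts about the belief process, which are proved in Appendix A. Section 4 treats the backup, Section 5 the cost of delay, and Section 6 the example.

## 2 Model and definitions

**Definition 2.1** A *sampled Dec-POMDP* with step length $\varepsilon$ has $m$ agents, a finite state set $\mathcal S$ with $|\mathcal S|=n+1\ge2$, and a finite set of joint actions $\mathcal A=\times_i\mathcal A_i$.

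- The transition matrix of $a\in\mathcal A$ is $T_a=\mathrm{Id}+\varepsilon\Lambda_a$, where $\Lambda_a$ is a rate matrix.
- The reward is $\varepsilon r(s,a)$, and the discount factor is $\gamma=e^{-\rho\varepsilon}$ with $\rho>0$.
- At each step $t\ge1$, $p$ sensors produce the readings $o^t=\varepsilon h(s^t)+\sqrt\varepsilon\,\zeta^t\in\mathbb R^p$. The $\zeta^t$ are independent standard Gaussian vectors.
- The initial distribution $b^0$ has full support.

All data other than $\varepsilon$ are fixed and are called *the model*. We assume throughout:

**(A1)** The vectors $h(s)$ are affinely independent.

**(A2)** All off-diagonal entries of every $\Lambda_a$ are positive.

Assumption (A1) concerns the sensors together, and a single agent need not be able to identify the state.

**Definition 2.2** A *delay matrix* $D$ has integer entries $0\le d_{ij}\le k$, where $k\ge1$. Under a *policy* for $D$, the action of agent $i$ at step $t$ is a measurable function of the readings $o_j^u$ with $u\le t-d_{ij}$. The value of a policy is $V^\pi$, the supremum of these values is $V_D$, and the *latency* is $\delta=k\varepsilon$.

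Randomization would not raise $V_D$. In *$k$-step delayed sharing*, $d_{ij}=0$ for the agent that owns sensor $j$ and $d_{ij}=k$ otherwise. The $Q_{\rm BG}$ setting is $k=1$.

Let $b^t$ be the posterior of $s^t$ given all readings up to step $t$. Every agent can compute $b^{t-k}$ at step $t$, because the earlier actions follow from the shared readings.

**Definition 2.3** A policy is *separated* if, for $t\ge k$, each agent's action is a time-independent function of $b^{t-k}$ and of the readings from steps $t-k+1,\dots,t$ that it has received.

We write $Q$ and $V$ for the optimal value functions of the centralized POMDP, and $\pi^*$ for a stationary optimal policy $a^*(b)$ of that POMDP. The *regret* of a policy is $\mathrm{Reg}(\pi)=V(b^0)-V^\pi$. We abbreviate
$$\langle Y^t\rangle=\varepsilon\,\mathbb E\sum_{t\ge0}\gamma^tY^t .$$
The letters $c,C$ denote positive constants that do not depend on $\varepsilon$, $k$, $D$ or the policy. The latency is always assumed small.

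## 3 The joint belief process

### 3.1 The joint belief is a random walk

Subtracting a known vector from the readings changes nothing. By (A1) we may thus assume that the $h(s)$ have equal length and span an $n$-dimensional subspace $\mathcal X\subset\mathbb R^p$. We identify $x\in\mathcal X$ with the belief $b_x(s)\propto e^{h(s)\cdot x}$. A vector added to a point of $\mathcal X$ is always first projected onto $\mathcal X$. Bayes' rule then simply adds the reading to $x$.

Define $f_a$ by $b_xT_a=b_{x+\varepsilon f_a(x)}$. The joint belief $X^t$ satisfies
$$X^{t+1}=X^t+\varepsilon f_{a^t}(X^t)+o^{t+1}=X^t+\varepsilon v^t+\sqrt\varepsilon\,\zeta^{t+1},\qquad v^t=f_{a^t}(X^t)+h(s^{t+1}).\tag{3.1}$$

A function is *tame* if it is bounded by $Ce^{C|x|}$. The vector $f_a(x)$ is a fixed linear function of the numbers $\varepsilon^{-1}\log(1+\varepsilon(b_x\Lambda_a)(s)/b_x(s))$. Hence $f_a$ and its first two derivatives are tame, and $\varepsilon|f_a(x)|\le C(1+|x|)$.

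Let $B_J$ be the ball of radius $J$ about $0$, and $\tau_J$ the first time at which $X^t\notin B_J$.

**Lemma 3.1** *For every $q>0$ and every policy, $\langle e^{q|X^t|}\rangle\le C_q$ and $\mathbb E\gamma^{\tau_J}\le C_qe^{-qJ}$.*

### 3.2 The centralized Q-value function is smooth

Let $G_\sigma$ be convolution with the centered Gaussian of variance $\sigma$ on $\mathcal X$. Let $P_aF(x)$ be the expectation of $F$ at the next joint belief. By (3.1),
$$\gamma P_aF=\gamma G_\varepsilon F+\varepsilon\mathcal L_aG_\varepsilon F,\qquad \mathcal L_aF(x)=\gamma\,\mathbb E\int_0^1v\cdot\nabla F(x+\theta\varepsilon v)\,d\theta,\tag{3.2}$$
where $v=f_a(x)+h(s)$ and $s\sim b_xT_a$. Put
$$\bar V=G_\varepsilon V,\qquad \varphi_a(x)=b_x\cdot r(\cdot,a)+\mathcal L_a\bar V(x),\qquad \Phi=\max_a\varphi_a,\qquad \Delta_a=\Phi-\varphi_a .$$
Then $V=\gamma\bar V+\varepsilon\Phi$ and $V-Q(\cdot,a)=\varepsilon\Delta_a$. Telescoping gives
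$$\mathrm{Reg}(\pi)=\langle\Delta_{a^t}(X^t)\rangle.\tag{3.3}$$
Both $V$ and its expectation after a reading are suprema of linear functions of $b$ with bounded coefficients [12]. So they are Lipschitz in $b$, and $0\le\Delta_a\le C$.

**Lemma 3.2** *The functions $\varphi_a$, $\nabla\varphi_a$ and $\nabla^2\bar V$ are tame, and for $|x-y|\le1$,*
$$|\nabla\varphi_a(x)-\nabla\varphi_a(y)|\le Ce^{C|x|}\,|x-y|\log(2/|x-y|).$$
*As $\varepsilon\to0$, $\varphi_a$ converges in $C^1$ on compact sets to a function $\varphi_a^0$.*

### 3.3 Time spent near a surface

Delay hurts mainly near the surfaces where the optimal action changes. Functions concentrated near a surface are measured by the norm
$$\|F\|_*=\sup_{x,\ \sigma\ge0}\sqrt{\sigma+\varepsilon}\;G_\sigma|F|(x).$$
This norm does not increase under $G_\sigma$. If $|F|\le1$ and $|F|$ has integral at most $\alpha$ along every line in some fixed direction, then $\|F\|_*\le C(\alpha+\sqrt\varepsilon)$. We also use the Gaussian kernel bound
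$$|\nabla^iG_\sigma F(y)|\le C\sigma^{-i/2}G_{2\sigma}|F|(x)\qquad(i=1,2,\ \ |y-x|\le C\sqrt\sigma).\tag{3.4}$$

**Lemma 3.3** *Let $Z^{t+1}=Z^t+\varepsilon v^t+\sqrt\varepsilon\zeta^{t+1}$, from any starting point, with $\zeta^{t+1}$ independent of the past and of $v^t$. Let $|v^t|\le M$, where $M\ge1$. Then, for every positive multiple $\sigma\le1$ of $\varepsilon$,*
$$\langle|F|(Z^t)\rangle\le CM\|F\|_*,\qquad |\langle F(Z^t)\rangle-\langle G_\sigma F(Z^t)\rangle|\le CM^2\sqrt\sigma\,\|F\|_*.$$

Let $X_J$ be the walk (3.1) with $v^t$ set to zero from $\tau_J$ on. Let $\theta_J(\pi)=\langle\mathbf 1\{t<\tau_J,\ \Lambda_{a^t}\ne\Lambda_{a^*(X^t)}\}\rangle$.

**Lemma 3.4** *(a) For $\sigma$ as above,*
$$|\langle F(X_J^t)\rangle_\pi-\langle F(X_J^t)\rangle_{\pi^*}|\le Ce^{CJ}\|F\|_*\big(\sqrt\sigma+\sqrt{\theta_J(\pi)/\sigma}\big).$$
*(b) If $F\ge0$ is supported in a fixed ball, $\|F\|_*\le C$ and $\int F\ge c$, then $\langle F(X^t)\rangle\ge c'>0$ under every policy.*

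## 4 Arbitrary delays

Fix a small $\kappa>0$. Put $\ell=\delta^{1/2-\kappa}$ and $B=B_{\kappa\log(1/\delta)}$. We write $A\lesssim A'$ if $A\le C_\kappa\delta^{-C\kappa}A'$ with $C$ independent of $\kappa$, and $\tilde O(A')$ for a quantity whose size is $\lesssim A'$. Tame functions are $\lesssim1$ near $B$.

A quantity is *negligible* if it is $O(\delta^q)$ for every $q$. By Lemma 3.1 and Cauchy–Schwarz, the steps after $X$ leaves $B$ contribute negligibly to $\langle\cdot\rangle$ for tame integrands. The same holds for events of negligible probability. We drop both without further mention, so that Lemma 3.3 gives $\langle|F|(X^t)\rangle\lesssim\|F\|_*$.

### 4.1 The backup operator

Consider the following BG. Nature draws $k$ readings $\omega=(y^1,\dots,y^k)$ of pure noise, independent with law $N(0,\varepsilon\,\mathrm{Id})$. We write $\mathbb E_0$ for this expectation and put $\xi=\sum_uy^u$. The type of agent $i$ consists of the $y_j^u$ with $u\le k-d_{ij}$. A joint BG-policy $\beta$ maps each agent's type to its action. Define
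$$H_DU(x)=\inf_\beta\mathbb E_0\big[V(x+\xi)-Q(x+\xi,\beta(\omega))+\gamma P_{\beta(\omega)}U(x)\big]\qquad(x\in B),\tag{4.1}$$
and $H_DU=\gamma G_\varepsilon U$ outside $B$.

This operator is monotone, and adding a constant to $U$ adds $\gamma$ times that constant to $H_DU$. It is therefore a contraction in the supremum norm. From now on $U$ is its fixed point, a function of $n$ variables whatever $k$ is.

The expectation in (4.1) is continuous in $x$, uniformly in $\beta$. So we can choose $\beta_x$, piecewise constant in $x$, that attains the infimum within $\varepsilon\delta^2$. The *greedy policy* plays $a^*(b^0)$ for $t<k$ and $\beta_{X^{t-k}}(o^{t-k+1},\dots,o^t)$ afterwards, with an arbitrary fixed action outside $B$. It is separated.

### 4.2 Joint beliefs are sufficient to first order

**Theorem 4.1** *Assume (A1) and (A2), and let $\eta>0$. There are $\kappa,\delta_0,C>0$, depending only on $\eta$ and the model, such that for all $k$ and $D$ with $\delta\le\delta_0$ the greedy policy $\pi$ satisfies*
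$$V_D-V^\pi\le C\delta^{3/2-\eta}\qquad\text{and}\qquad|V_D-V(b^0)+U(b^0)|\le C\delta^{3/2-\eta}.$$

The difficulty is that earlier actions, which the agents do not all know, move the belief by about $\delta$. A Lipschitz bound would give an error of the same order as the cost of delay itself. The first lemma shows that $\Delta_a$ is steep only where it is large or has a kink, and that kinks are rare.

**Lemma 4.1** *There is a function $u\lesssim1$, zero outside $B$ and at least $\ell$ on $B$, with $\|u\|_*\lesssim\sqrt\delta$, such that for $x\in B$ and $y,y'$ within $3\ell$ of $x$,*
$$|\Delta_a(y')-\Delta_a(y)|\lesssim|y'-y|\big(\Delta_a(y)/\ell+u(x)\big),\qquad\Delta_{a^*(x)}(y)\lesssim\ell\,u(x).$$

**Proof** Take an orthonormal basis $e_i$ of $\mathcal X$ and $L=5\sqrt n\,\ell$. Put
$$q_i(x)=\Phi(x+Le_i)+\Phi(x-Le_i)-2\Phi(x),\qquad u=\mathbf 1_B\sum_i(\ell+|q_i|/\ell).$$
Let $a'=a^*(x)$. By Lemma 3.2, each $\nabla\varphi_a$ varies by $\tilde O(\ell)$ within distance $L$ of $x$. Bounding $\Phi$ below by $\varphi_{a'}$ gives $q_i\ge-\tilde O(\ell^2)$. The integral of $q_i$ along a segment parallel to $e_i$ telescopes to at most $2L^2$ times the Lipschitz constant of $\Phi$. Hence $|q_i|$ has integral $\lesssim\ell^2$ along every such chord of $B$. Also $|q_i|\lesssim\ell$. This proves the bounds on $u$.

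Suppose $a$ is optimal somewhere within $4\ell$ of $x$, and put $z=\nabla\varphi_a(x)-\nabla\varphi_{a'}(x)$. Then $\varphi_a(x)-\varphi_{a'}(x)\ge-4\ell|z|-\tilde O(\ell^2)$. Choose $e=\pm e_i$ with $z\cdot e\ge|z|/\sqrt n$. We get
$$q_i(x)\ge\varphi_a(x+Le)+\varphi_{a'}(x-Le)-2\varphi_{a'}(x)\ge\ell|z|-\tilde O(\ell^2),$$
so $|z|\lesssim u(x)$.

It follows that, within $4\ell$ of $x$ and for *any* $a$, $\Delta_a$ is a linear function of slope $z'=\nabla\varphi_{a'}(x)-\nabla\varphi_a(x)$ plus a function with Lipschitz constant $\lesssim u(x)$. Since $\Delta_a(y-\ell z'/|z'|)\ge0$, we have $|z'|\lesssim\Delta_a(y)/\ell+u(x)$. This gives the first inequality. For $a=a'$ we have $z'=0$ and $\Delta_a(x)=0$, which gives the second. □

Put $c(x,\beta)=\mathbb E_0\Delta_{\beta(\omega)}(x+\xi)$. Given the history up to step $t-k$, any policy determines a BG-policy $\beta$ for step $t$, with $\omega$ the next $k$ readings.

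**Lemma 4.2** *Condition on such a history with $x=X^{t-k}\in B$. Let $\mathcal R$ be the density of the actual law of $\omega$ with respect to pure noise. Outside an event that is negligible under both laws,*
$$|\xi|\le\ell,\qquad \mathcal R=1+\tilde O(\sqrt\delta),\qquad X^t=x+\xi+\tilde O(\delta).$$
*Moreover,*
$$|\mathbb E\Delta_{a^t}(X^t)-c(x,\beta)|\lesssim\sqrt\delta\,c(x,\beta)+\delta u(x).\tag{4.2}$$

**Proof** The density $\mathcal R$ is a product of $k$ factors. Given the earlier readings, each factor is a mixture over $s$ of $\exp(h(s)\cdot y^u-\varepsilon|h(s)|^2/2)$. Jensen's inequality gives $\mathbb E_0\mathcal R^q\le e^{Cq^2\delta}$ for $|q|\ge1$. With $q=\pm\delta^{-1/2}$, Markov's inequality shows that $|\log\mathcal R|>\ell$ has negligible probability. By the Gaussian maximal inequality, so does the event that a partial sum of $\omega$ exceeds $\ell$ in length. Since $\mathbb E_0\mathcal R^2\le C$, both events are negligible under the actual law too.

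Outside them, induction on (3.1) keeps the belief within $2\ell$ of $x$, so the $k$ drift terms sum to $\tilde O(\delta)$. Now (4.2) follows from Lemma 4.1 with $y=x+\xi$ and $y'=X^t$. □

A team may accept some regret now in order to steer the belief away from the kinks. The function $U$ accounts for this. Put $\bar U=G_\varepsilon U$ and $\psi_a=\mathcal L_a\bar U$. The fixed point equation reads
$$U=\gamma\bar U+\varepsilon\Psi,\qquad\Psi(x)=\mathbf 1_B(x)\inf_\beta\big[c(x,\beta)+\mathbb E_0\psi_{\beta(\omega)}(x)\big].\tag{4.3}$$

**Lemma 4.3** *We have $0\le U\lesssim\delta$, $|\nabla\bar U|\lesssim\delta$ and $\|\Psi\|_*\lesssim\delta$. There is a function $0\le w\lesssim1$ with $\|w\|_*\lesssim\delta$ such that, within distance $1$ of $B$,*
$$|\psi_a(x)-\psi_a(y)|\lesssim(|x-y|+\delta)\,(w(x)+w(y)).$$

**Proof** The function $U$ is the minimal cost of steering a walk with drift $\lesssim1$. By Lemma 4.1, the constant BG-policy $a^*(x)$ has cost rate $\lesssim\sqrt\delta\,u(x)$. So Lemma 3.3 gives $0\le U\lesssim\delta$.

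Let $\lambda=\sup|\nabla\bar U|$, which is finite. On $B$ we have $|\psi_a|\lesssim\lambda$, and thus $|\Psi|\lesssim\sqrt\delta\,u+\lambda\mathbf 1_B$. Iterating (4.3) gives
$$\bar U=\varepsilon\sum_{j=1}^N\gamma^{j-1}G_{j\varepsilon}\Psi+\gamma^NG_{(N+1)\varepsilon}U.\tag{4.4}$$
Differentiate, using (3.4) and $G_\sigma(\sqrt\delta\,u)\lesssim\min(\sqrt\delta,\delta/\sqrt\sigma)$. For $N\varepsilon\le1$ this yields
$$\lambda\lesssim\delta+\lambda\sqrt{N\varepsilon}+\delta/\sqrt{N\varepsilon}.$$
Take $N\varepsilon\approx\delta^{C'\kappa}$, with $C'$ so large that the middle term can be absorbed. Then $\lambda\lesssim\delta$. Since $u\ge\ell$ on $B$, it follows that $|\Psi|\lesssim\sqrt\delta\,u$ and $\|\Psi\|_*\lesssim\delta$.

Now take $N=\lceil1/\varepsilon\rceil$ and $d=|x-y|+\delta$, and insert (4.4) into (3.2). The variation of the coefficients in (3.2) and the last term of (4.4) contribute $\tilde O(d\delta)$. For a term with $\sigma=j\varepsilon\le d^2$, bound the two gradients separately by (3.4). For $\sigma>d^2$, bound their difference by (3.4) with $i=2$. This proves the claim with
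$$w=\delta\,\mathbf 1\{\mathrm{dist}(\cdot,B)\le1\}+\varepsilon\sum_{j=1}^N\min\big(\delta^{-1}(j\varepsilon)^{-1/2},(j\varepsilon)^{-1}\big)\,G_{2j\varepsilon}|\Psi|.$$
The weights in the sum add up to $O(\log(1/\delta))$, which gives the bounds on $w$. □

**Proof of Theorem 4.1** Let $\pi$ be any policy. By (3.2) and (4.3), $\gamma P_aU-U=\varepsilon(\psi_a-\Psi)$. Telescoping this and using (3.3) gives
$$\mathrm{Reg}(\pi)-U(b^0)=\langle\Delta_{a^t}(X^t)+\psi_{a^t}(X^t)-\Psi(X^t)\rangle.\tag{4.5}$$
Keep $\Psi$ only for $t\ge k$, and evaluate it at $X^{t-k}$. This changes the right side by $(1-\gamma^k)\langle\Psi\rangle=\tilde O(\delta^2)$. The terms $\psi$ with $t<k$ also sum to $\tilde O(\delta^2)$.

For $t\ge k$, condition on the history up to $t-k$, with belief $x$ and BG-policy $\beta$. We make two replacements.

- Replace $\Delta_{a^t}(X^t)$ by $c(x,\beta)$. By (4.2) the total error is $\lesssim\sqrt\delta\,\mathrm{Reg}(\pi)+\delta\langle u\rangle$.
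- Replace $\psi_{a^t}(X^t)$ by $\mathbb E_0\psi_{\beta(\omega)}(x)$. By Lemmas 4.2 and 4.3 the total error is $\lesssim\sqrt\delta\,(\delta+\langle w\rangle)$.

Since $\langle u\rangle\lesssim\sqrt\delta$ and $\langle w\rangle\lesssim\delta$, we obtain
$$\mathrm{Reg}(\pi)-U(b^0)=\mathrm{Gap}(\pi)+\tilde O\big(\sqrt\delta\,\mathrm{Reg}(\pi)+\delta^{3/2}\big).$$
Here $\mathrm{Gap}(\pi)$ collects the regret of the first $k$ steps and the amounts by which the BG-policies miss the infimum in (4.3). It is nonnegative for every policy. For the greedy policy it is $\tilde O(\delta^{3/2})$, since the first $k$ steps have regret rate $\lesssim\sqrt\delta$.

Because $U\lesssim\delta$, every policy has regret at least $U(b^0)-\tilde O(\delta^{3/2})$, and the greedy policy has regret at most $U(b^0)+\tilde O(\delta^{3/2})$. Taking $\kappa$ small enough completes the proof. □

## 5 The cost of delay

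### 5.1 The cost is PWLC in the delays

**Definition 5.1** The model is *regular* if:

**(R1)** whenever $a\ne a'$ both maximize $\varphi^0_a(x)$, we have $\nabla\varphi_a^0(x)\ne\nabla\varphi_{a'}^0(x)$;

**(R2)** the points with three or more maximizers have $(n-1)$-dimensional Hausdorff measure zero.

If the transitions do not depend on the actions, then $\varphi_a-\varphi_{a'}$ is linear in $b$ and almost every reward function gives a regular model. Section 6 contains a regular model with controlled transitions. We do not prove that regularity is generic in general.

Run the centralized policy $\pi^*$, and let $I^t$ be the set of agents whose actions in $a^t$ and $a^{t+1}$ differ. Let $\nu^t\in\mathbb R^p$ be the unit vector along the gradient of $Q(\cdot,a^{t+1})-Q(\cdot,a^t)$ at $X^t$, or zero if this gradient vanishes. For a nonempty set of agents $I$ and a sensor $j$, define
$$W_{Ij}=\mathbb E_{\pi^*}\sum_{t\ge0}\gamma^t\,\big[V(b^{t+1})-Q(b^{t+1},a^t)\big]\,\mathbf 1\{I^t=I\}\,(\nu_j^t)^2.$$
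In words, each time the group $I$ switches, we record the loss from switching one step late and divide it among the sensors.

**Theorem 5.1** *Assume (A1), (A2) and that the model is regular. As $\delta\to0$, uniformly in $k$ and $D$,*
$$V(b^0)-V_D=\sum_{I,j}W_{Ij}\max_{i\in I}d_{ij}+o(\delta).\tag{5.1}$$
*Every $W_{Ij}$ is $O(\varepsilon)$. It is at least $c\varepsilon$ if some point has exactly two maximizers $a,a'$, these differ exactly in $I$, and $\partial_j(\varphi^0_a-\varphi^0_{a'})\neq0$ there.*

Thus a group that must switch together pays, for each sensor, the delay of its slowest member. The sum in (5.1) is PWLC in $D$. It is also homogeneous, so the $Q_{\rm BG}$ case determines all longer delays.

**Corollary 5.1** *Let $V_k$ be the value of $k$-step delayed sharing. Under the same assumptions, $V(b^0)-V_k=k\,(V(b^0)-V_1)+o(k\varepsilon)$.*

### 5.2 Proof of the formula

We work along an arbitrary sequence $(\varepsilon,k,D)$ with $\delta\to0$. Call a sequence of functions $F$ *admissible* if $\|F\mathbf 1_{B_J}\|_*\le Ce^{CJ}$ for all $J\ge1$.

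Put $c_D(x)=\inf_\beta c(x,\beta)$ and $d_{Ij}=\max_{i\in I}d_{ij}$. Write $W_{Ij}=\langle c_{Ij}(X^t)\rangle_{\pi^*}$, where $\varepsilon c_{Ij}(x)$ is the expectation of the undiscounted summand given $X^t=x$.

**Lemma 5.1** *The sequences $c_D/\delta$ and $c_{Ij}/\varepsilon$ are admissible.*

**Proof** For a multiple $\sigma\le1$ of $\varepsilon$, put $\bar c_\sigma(x)=G_\sigma\Delta_{a^*(x)}(x)$. Then $c_D\le\bar c_\delta$. Where the drift is at most $\varepsilon^{-1/2}$, comparison of Gaussian densities gives $c_{Ij}\le C\bar c_{2\varepsilon}$. Elsewhere $\varepsilon^{-1}$ is itself tame. So it suffices to treat $\bar c_\sigma/\sigma$. In this proof $O(\cdot)$ allows a tame factor.

The identity $G_\varepsilon\bar V-\bar V=(1-\gamma)G_\varepsilon\bar V-\varepsilon G_\varepsilon\Phi$ and Lemma 3.2 give $G_\varepsilon\nabla\bar V-\nabla\bar V=O(\varepsilon)$. Summing gives $G_\sigma\nabla\bar V-\nabla\bar V=O(\sigma)$. In (3.2) the coefficients are twice differentiable and $\nabla\bar V$ is Lipschitz. Hence $G_\sigma\varphi_a-\varphi_a=O(\sigma)$, and
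$$0\le\bar c_\sigma=G_\sigma\Phi-\Phi+O(\sigma).$$
Let $\chi$ be a smooth cutoff, equal to one on $B_J$ and zero outside $B_{J+1}$. Let $q$ be a Gaussian density of variance $\tau$ with any center. The heat equation and integration by parts give
$$\int q\chi\,(G_\sigma\Phi-\Phi)=-\tfrac12\int_0^\sigma\!\!\int\nabla(q\chi)\cdot G_{\sigma'}\nabla\Phi\,dx\,d\sigma'\le Ce^{CJ}\sigma/\sqrt\tau .$$
The $O(\sigma)$ term obeys the same bound. For $\tau\le\varepsilon$ use $\bar c_\sigma=O(\sqrt\sigma)$ instead. □

**Lemma 5.2** *In a regular model, the integral of $(c_D-\sum_{I,j}d_{Ij}c_{Ij})/\delta$ against any continuous function of compact support tends to zero.*

**Proof** On a compact set,
$$\bar c_\sigma\le C\sqrt\sigma\sum e^{-cg^2/\sigma}+o(\sigma).$$
The sum is over $g=\varphi_a-\varphi_{a'}$ for pairs that are nearly optimal at $x$, and for these (R1) gives $|\nabla g|\ge c$. By the coarea formula and (R2), the mass of $\bar c_\sigma/\sigma$ is arbitrarily small on a small enough neighborhood of the triple ties. It is also small where all these $|g|$ exceed a large multiple of $\sqrt\sigma$.

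It remains to work near a point with exactly two maximizers $a,a'$, at beliefs where $z=g(x)=O(\sqrt\delta)$. All other joint actions have $\Delta\ge c$ there. Let $I$ be the set of agents in which $a$ and $a'$ differ. Write
$$g(x+\xi)=z+Y+Y'+o(\sqrt\delta)\qquad\text{in }L^1,$$
where $Y$ is the part of $\nabla g(x)\cdot\xi$ that comes from readings known to *all* agents of $I$. The remainder $Y'$ is independent of these readings, and has variance $\varepsilon\sum_jd_{Ij}(\partial_jg)^2$. We claim that
$$c_D(x)=\mathbb E_0(z+Y+Y')^+-\mathbb E_0(z+Y)^++o(\sqrt\delta).\tag{5.2}$$

The agents attain this value by playing $a$ if $z+Y\ge0$ and $a'$ otherwise.

Conversely, let $c(x,\beta)=O(\sqrt\delta)$ and $\iota=\mathbf 1\{\beta=a\}$. Then $\beta\notin\{a,a'\}$ has probability $O(\sqrt\delta)$. So for each $i\in I$, $\iota$ is within $O(\delta^{1/4})$ in $L^2$ of a function of the type of agent $i$. The readings are independent. Hence the conditional expectations given these types commute, and their product is the conditional expectation given the common readings. Its value $\bar\iota\in[0,1]$ at $\iota$ therefore satisfies $\|\iota-\bar\iota\|_2=O(\delta^{1/4})$, and
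$$\mathbb E_0[\iota(z+Y+Y')]=\mathbb E_0[\bar\iota(z+Y)]+\mathbb E_0[(\iota-\bar\iota)Y']\le\mathbb E_0(z+Y)^++O(\delta^{3/4}).$$
Since $\Delta_\beta\ge g^+-\iota g$ near the point, (5.2) follows.

The main term of (5.2) integrates over $z\in\mathbb R$ to $\mathrm{Var}(Y')/2$. By the coarea formula, $c_D$ acts on test functions, up to $o(\delta)$, as the measure on $\{g=0\}$ with density
$$\frac{\varepsilon\sum_jd_{Ij}(\partial_jg)^2}{2|\nabla g|}.$$
For $c_{Ij}$, the same integration applies with $Y=0$, with $\mathrm{Var}(Y')=\varepsilon|\nabla g|^2$, and with the factor $\nu_j^2=(\partial_jg)^2/|\nabla g|^2$. It gives the density $\varepsilon(\partial_jg)^2/(2|\nabla g|)$, up to $o(\varepsilon)$. The weights of the other groups receive $o(\varepsilon)$ near this point. □

**Proof of Theorem 5.1** Let $F$ be admissible. For $J'\ge J$, apply Lemma 3.3 to the steps between $\tau_{J'}$ and $\tau_{J'+1}$, and sum over $J'$ using Lemma 3.1. With the cutoff $\chi$ above, this gives
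$$\langle F(X^t)\rangle=\langle(\chi F)(X_J^t)\rangle+O(e^{-J})\tag{5.3}$$
for every policy. In particular $\langle F\rangle=O(1)$, so $W_{Ij}=O(\varepsilon)$ and $\langle c_D\rangle=O(\delta)$.

By (4.2), every policy has $\mathrm{Reg}(\pi)\ge\langle c_D\rangle_\pi-o(\delta)$. Equality holds up to $o(\delta)$ for the policy that nearly minimizes $c(X^{t-k},\beta)$ at each step. So we need only consider policies with regret $O(\delta)$.

For these, $\theta_J(\pi)\to0$ for each $J$. Indeed, in $B_J$ at distance more than $\alpha$ from the ties of $\varphi^0$, each action other than $a^*$ has $\Delta\ge c_\alpha>0$. By (R1) the indicator of the remaining set has norm $O(\alpha+\sqrt\varepsilon)$, so Lemma 3.3 bounds the time spent there. Lemma 3.4(a) and (5.3) now give $\langle c_D\rangle_\pi=\langle c_D\rangle_{\pi^*}+o(\delta)$.

Finally, take $F=(c_D-\sum d_{Ij}c_{Ij})/\delta$. By Lemma 5.2, $G_\sigma(\chi F)\to0$ uniformly as $\sigma$ tends to any fixed positive value. By Lemma 3.3 and (5.3), $\langle F\rangle_{\pi^*}\to0$, which proves (5.1). The lower bound on $W_{Ij}$ is Lemma 3.4(b) applied to $\chi c_{Ij}/\varepsilon$. □

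## 6 The exponent 3/2 cannot be improved

**Theorem 6.1** *There is a model with two states and two agents, satisfying (A1) and (A2), such that under two-step delayed sharing and for all small $\varepsilon$, every separated policy $\pi$ has $V_D-V^\pi\ge c\varepsilon^{3/2}$.*

**Proof** Let $\mathcal S=\{\pm1\}$, $\rho=1$ and $h(s)=s(1,1)/\sqrt2$. Identify $\mathcal X$ with $\mathbb R$ and start at $X^0=1$. Each agent owns one sensor, and plays $+1$, $-1$ or *idle*.

A joint action is *proper* if exactly one agent is not idle. In that case $\alpha$ is this agent's choice, and otherwise $\alpha=0$. State $s$ is left at rate $1+\mu\alpha s$. The reward rate is $\alpha s$ for proper actions and $-K$ for the others. We fix $\mu>0$ small and $K$ large. Improper actions are then never optimal, and have $\Delta\ge K-C$ with $C$ independent of $K$.

Let $\hat V(y)$ be the expectation of $V$ after one reading, from the belief with mean $y$. With $y=(1-2\varepsilon)\tanh x$, the difference $g=\varphi_{+1}-\varphi_{-1}$ is
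$$g(x)=2\tanh x+\gamma\,[\hat V(y-2\varepsilon\mu)-\hat V(y+2\varepsilon\mu)]/\varepsilon .$$
The second term is $O(\mu)$. By Lemma 3.2, whose constants are uniform for $\mu\le1/2$, so is its derivative on $[-1,1]$. Hence $g$ is odd and bounded, $g'(0)\in[1,3]$, and $g(x)\ge c\min(x,1)$ for $x\ge0$. The last bound also holds for $G_\varepsilon g$, because Gaussian smoothing preserves the order of odd functions on $[0,\infty)$. For proper actions, $\Delta_\alpha=(|g|-\alpha g)/2$. Near zero, $f_\alpha(x)=-2\mu\alpha+O(|x|+\varepsilon)$.

Write $x=X^{t-2}$ and $\xi_i=(o_i^{t-1}+o_i^t)/\sqrt2$, so that $\xi=\xi_1+\xi_2$. The *rule of agent $i$* has agent $i$ play $\mathrm{sign}(x+\xi_i)$ while the other is idle. Let $\pi_{\rm alt}$ play $a^*(b^0)$ twice and then alternate between the rules of the two agents.

Let $\pi$ be separated. We may assume $\mathrm{Reg}(\pi)\le\mathrm{Reg}(\pi_{\rm alt})+\varepsilon^{3/2}$. Call the agent that is more likely to be non-idle at step $t$, under $\mathbb E_0$, the *leader*. For $\pi$ the leader is a fixed function of $X^{t-2}$. Along the trajectory of either policy, let $\bar a^t$ be the action given by the leader's rule, and $\bar\alpha^t$ its sign.

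We use the conventions of Section 4, and call $\{|x|\le C\ell\}$ the *layer*. Its indicator has norm $\lesssim\sqrt\varepsilon$. Redefine $U$ by (4.3) with the infimum replaced by the rule of one agent; by symmetry it does not matter which. This rule costs no more than a constant action, so the proof of Lemma 4.3 still applies. Put $\tilde\Delta=\Delta+\psi$. By (4.5),
$$\mathrm{Reg}-U(b^0)=\Sigma_0+\Sigma_1+\Sigma_2+\Sigma_3+\tilde O(\varepsilon^2).$$
Here $\Sigma_0\ge0$ is the regret of the first two steps, which is negligible for $\pi_{\rm alt}$. The other terms are sums over $t\ge2$:
$$\Sigma_1=\langle\tilde\Delta_{a^t}(X^t)-\tilde\Delta_{\bar a^t}(X^t)\rangle,\quad\Sigma_2=\langle\tilde\Delta_{\bar a^t}(x+\xi)-\Psi(x)\rangle,\quad\Sigma_3=\langle\tilde\Delta_{\bar a^t}(X^t)-\tilde\Delta_{\bar a^t}(x+\xi)\rangle .$$

*The term $\Sigma_1$.* It is zero for $\pi_{\rm alt}$. For $\pi$, let $i$ be the leader. Let $\hat a$ be the proper action in which agent $i$ makes its actual choice if it is not idle, and plays $\bar\alpha^t$ if it is.

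Under $\mathbb E_0$ the agents are independent, so "only the other agent is active" is no more likely than an improper action. By Lemma 4.2 and the choice of $K$, playing $a^t$ instead of $\hat a$ costs at least $\Pr(a^t\ne\hat a)$. Both $\hat a$ and $\bar a^t$ depend only on the type of agent $i$. Given that type, playing $\hat a\ne\bar a^t$ costs at least $c\min(|x+\xi_i|,1)-\tilde O(\varepsilon)$, by the bound on $G_\varepsilon g$ and Lemmas 4.2 and 4.3.

For $\varepsilon\le\theta\lesssim\sqrt\varepsilon$ we have $\langle\mathbf 1\{|x+\xi_i|\le\theta\}\rangle\lesssim\theta$, since this event has conditional probability $\lesssim\theta/\sqrt\varepsilon$ in the layer. Therefore
$$\Sigma_1\ge c\,\langle\mathbf 1\{a^t\ne\bar a^t\}\min(|x+\xi_i|,1)\rangle-\tilde O(\varepsilon^2).\tag{6.1}$$

*The term $\Sigma_2$.* Outside the negligible event of Lemma 4.2, the law of the two readings is within a factor $1+O(\varepsilon)$ of their law when the state is drawn from $b_x$ and then frozen. For $x\in B$, let $F_2(x)$ be the expectation of the summand under the frozen law. It depends on neither the leader nor the policy, and $\Sigma_2=\langle F_2(x)\rangle+\tilde O(\varepsilon^2)$.

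Under $\mathbb E_0$, with $\psi$ evaluated at $x$, the summand has mean zero by the definition of $\Psi$. Lemmas 4.2 and 4.3 then give $\|F_2\|_*\lesssim\varepsilon^{3/2}$.

*The term $\Sigma_3$.* By Lemma 4.3, $\psi$ contributes $\tilde O(\varepsilon^2)$. The $\Delta$ part vanishes outside the layer and is $\tilde O(\varepsilon)$ inside. So $\Sigma_2$ and $\Sigma_3$ are $\tilde O(\varepsilon^{3/2})$ for both policies, and the assumption on $\pi$ gives $\Sigma_1\lesssim\varepsilon^{3/2}$. Splitting (6.1) at $|x+\xi_i|=\varepsilon^{3/4}$ yields
$$\langle\mathbf 1\{a^t\ne\bar a^t\}\rangle\lesssim\varepsilon^{3/4}.\tag{6.2}$$

In the layer, $X^t-x-\xi=-2\mu\varepsilon(\alpha^{t-1}+\alpha^{t-2})+\tilde O(\varepsilon^{3/2})$. This shift crosses zero with conditional probability $\lesssim\sqrt\varepsilon$. Differentiating $\Delta_\alpha$ and using (6.2), we get
$$\Sigma_3=\mu g'(0)\,\varepsilon\,\big\langle(\bar\alpha^t-\mathrm{sign}\,X^t)(\bar\alpha^{t-1}+\bar\alpha^{t-2})\big\rangle+\tilde O(\varepsilon^{7/4}).\tag{6.3}$$

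Condition on the history up to $t-4$, with $X^{t-4}$ in the layer, and put $N^u=(o_1^u-o_2^u)/\sqrt2$. Up to a conditional probability $\lesssim\sqrt\varepsilon$, we may take the next four steps of $X$ to be driftless, the $N^u$ to be independent $N(0,\varepsilon)$ variables that are also independent of $X$, and
$$\bar\alpha^u=\mathrm{sign}\big(X^{u-2}+X^u\pm(N^{u-1}+N^u)\big),$$
with the sign determined by the leader. This changes (6.3) by $\tilde O(\varepsilon^2)$.

Now also condition on the path of $X$, which fixes the leaders. The only term of (6.3) whose mean depends on them is $\bar\alpha^t\bar\alpha^{t-1}$. Its two Gaussian arguments have correlation $+1/2$ if the leader is the same at both steps, and $-1/2$ otherwise. The mean of a product of two threshold functions of Gaussians is strictly increasing in their correlation. So repeating the leader always increases (6.3). It increases this mean by at least $c$ when the path stays within $\sqrt\varepsilon$ of zero.

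The policy $\pi_{\rm alt}$ never repeats the leader. For $\pi$, any function with two values takes equal values on at least half of the square $[-\sqrt\varepsilon,\sqrt\varepsilon]^2$. If $|X^{t-4}|\le\sqrt\varepsilon$, the density of $(X^{t-3},X^{t-2})$ is at least $c/\varepsilon$ on that square. Thus there is a function $F_3$, independent of the policy and with $\|F_3\|_*\lesssim\varepsilon^{3/2}$, such that up to $\tilde O(\varepsilon^{7/4})$,
$$\Sigma_3(\pi_{\rm alt})=\langle F_3\rangle_{\pi_{\rm alt}},\qquad\Sigma_3(\pi)\ge\langle F_3\rangle_\pi+c\varepsilon\,\langle\mathbf 1\{|X^t|\le\sqrt\varepsilon\}\rangle_\pi .$$
By Lemma 3.4(b), the last term is at least $c\varepsilon^{3/2}$.

*Conclusion.* Let $J$ be the radius of $B$. By (6.2), both policies have $\theta_J\lesssim\sqrt\varepsilon$. Lemma 3.4(a) with $\sigma\approx\varepsilon^{1/4}$ shows that $\langle F_2\rangle$ and $\langle F_3\rangle$ differ between them by $\tilde O(\varepsilon^{13/8})$. For small $\kappa$ we conclude that $\mathrm{Reg}(\pi)-\mathrm{Reg}(\pi_{\rm alt})\ge c\varepsilon^{3/2}$. □

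This model is not regular, because either agent can carry out the same action. If the proper actions are instead $(+1,+1)$ and $(-1,-1)$, the same bounds on $g$ show that it is regular.

The better policy in the example needs only the parity of $t$. Whether belief-based policies with a clock can beat the exponent $3/2$ in every model remains open, as does the case of sensors that depend on the actions.

## A Sub-proofs for the belief process

**Proof of Lemma 3.1** For $q\ge1$ let $Y^t=\sum_sb^t(s)^{-q}$. By (A1), $Y^t\ge e^{cq|X^t|}$.

By Jensen's inequality, a reading multiplies the expectation of each term by at most $1+C_q\varepsilon$. A transition multiplies $b(s)$ by at least $1-C\varepsilon$. By (A2), it multiplies $b(s)$ by at least $1+C_q\varepsilon$ when $b(s)$ is below a threshold that depends on $q$. Hence the conditional expectation of $Y^{t+1}$ is at most $Y^t+C_q'\varepsilon$. The first claim follows by summation and the second by optional stopping. □

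**Proof of Lemma 3.2** Formula (4.4) holds with $V,\Phi$ in place of $U,\Psi$. Take $N=\lceil1/\varepsilon\rceil$, so that the last term has bounded derivatives of every order. All bounds below allow tame factors.

If $\Phi$ is $\alpha$-Hölder, where $\alpha=0$ means tame, then $\nabla^iG_\sigma\Phi=O(\sigma^{(\alpha-i)/2})$ for $i\ge1$. Also, for $0<z\le1$,
$$\varepsilon\sum_{j\le N}\min\big((j\varepsilon)^{-1/2},\,z(j\varepsilon)^{-1}\big)\le Cz\log(2/z).$$
By (3.2), $\varphi_a$ is as smooth as $\nabla\bar V$. Since $V$ is Lipschitz, $\Phi$ is tame. We apply these estimates three times.

- With $\alpha=0$, $\nabla\bar V$ is $\frac12$-Hölder, and hence so is $\Phi$.
- With $\alpha=\frac12$, $\nabla^2\bar V$ is tame, so $\Phi$ is Lipschitz.
- With $\alpha=1$, $\nabla^2\bar V$ has modulus of continuity $z\log(2/z)$, and hence so does $\nabla\varphi_a$.

By Arzelà–Ascoli, $\bar V$ has subsequential limits in $C^2$ on compact sets. Let $f_a^0=\lim f_a$ and $\bar h(x)=\sum_sb_x(s)h(s)$. Each limit $V^0$ is a bounded solution of
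$$\rho V^0=\tfrac12\mathrm{tr}\,\nabla^2V^0+\max_a\varphi_a^0,\qquad\varphi^0_a=b_x\cdot r(\cdot,a)+(f_a^0+\bar h)\cdot\nabla V^0 .$$

It remains to show that this solution is unique. The function $A(x)=-\sum_s\log b_x(s)\ge0$ tends to infinity and satisfies $\frac12\mathrm{tr}\,\nabla^2A+(f_a^0+\bar h)\cdot\nabla A\le C$. If $V^1$ is another bounded solution, then at a maximum of $V^0-V^1-\lambda A$ we get $\rho(V^0-V^1)\le C\lambda$. Letting $\lambda\downarrow0$ gives $V^0\le V^1$, and symmetry gives equality. □

**Proof of Lemma 3.3** Let $K$ be the supremum of $\langle|F|(Z^t)\rangle$ over $\|F\|_*\le1$. Since such $F$ satisfy $|F|\le\varepsilon^{-1/2}$, we have $K\le C\varepsilon^{-1/2}$. This proves both claims unless $\varepsilon M^2$ is below a small constant, which we now assume.

Let $\|F\|_*\le1$, $\sigma=N\varepsilon$ and $N'=\min(N,t)$. Then
$$\mathbb EF(Z^t)-\mathbb EG_{N'\varepsilon}F(Z^{t-N'})=\sum_{j=1}^{N'}\mathbb E\big[G_{j\varepsilon}F(Z^{t-j}+\varepsilon v^{t-j})-G_{j\varepsilon}F(Z^{t-j})\big].$$
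By (3.4), the $j$th term is at most $CM\varepsilon(j\varepsilon)^{-1/2}\,\mathbb EG_{2j\varepsilon}|F|(Z^{t-j})$ in size. Summing over $t$ with weights $\varepsilon\gamma^t$ gives
$$|\langle F\rangle-\gamma^N\langle G_\sigma F\rangle|\le C\sqrt\sigma\,(1+MK).$$
Since $|G_\sigma F|\le\sigma^{-1/2}$, choosing $\sigma\approx c/M^2$ yields $K\le CM+K/2$. So $K\le CM$, and the same display gives the second claim. □

**Proof of Lemma 3.4** (a) Up to a bounded factor, $\langle\cdot\rangle$ is the expectation at an independent time $N$ with $\Pr(N\ge t)=\gamma^t$.

In $B_J$, the one-step laws of $X$ under two joint actions coincide if their rate matrices do. Otherwise their relative entropy is at most $Ce^{CJ}\varepsilon$, as one sees by comparing the joint laws of the next state and the next belief. By the chain rule and convexity, the paths of $X_J$ up to time $N$ under $\pi$ and $\pi^*$ have relative entropy at most $Ce^{CJ}\theta_J(\pi)$. Apply Pinsker's inequality to $G_\sigma F$, which is bounded by $\|F\|_*/\sqrt\sigma$, and then apply Lemma 3.3.

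(b) Let $A=\varepsilon\sum_{t\le1/\varepsilon}F(X_J^t)\mathbf 1\{t<\tau_J\}$, and let $\mathbb E'$ refer to the driftless walk. The Markov property and $\|F\|_*\le C$ give $\mathbb E'A^2\le C$.

Without the indicator, $\mathbb E'A\ge c$, because the Gaussian densities for $t\varepsilon\in[\frac12,1]$ are bounded below on the support of $F$. The indicator removes at most $C\Pr'(\tau_J\le1/\varepsilon)$. So $\mathbb E'A\ge c/2$ for a large fixed $J$.

As in Lemma 4.2, the density $\mathcal R$ of the actual path over these steps satisfies $\mathbb E'\mathcal R^{-1}\le C$. Hölder's inequality gives
$$(\mathbb E'A)^3\le\mathbb E'[A\mathcal R]\cdot\mathbb E'A^2\cdot\mathbb E'\mathcal R^{-1}.$$
Hence the actual expectation $\mathbb E'[A\mathcal R]$ is bounded below, and so is $\langle F(X^t)\rangle$. □
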